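\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[linkcolor=black,anchorcolor=black,citecolor=black]{hyperref}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Sharp Minimax Gap of Optimal Multiple Stopping Problems\\ under Superlinear $g$-expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
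We consider the optimal multiple stopping problem with $L$ exercise rights, refraction period $\delta$, maturity $T$ and a nonnegative continuous reward vanishing at $T$. The holder is ambiguity-averse and uses a superlinear $g$-expectation on a Brownian filtration. With one right, her value equals the classical value under a worst-case prior. We determine how badly this fails with several rights. Let $\Gamma$ be the worst ratio, over all rewards, of the inf-sup value to the sup-inf value, and let the drift range over a fixed compact convex set of diameter $2\kappa>0$. For $T\geq L\delta$, we identify $\Gamma$ up to absolute constants, and we prove that $\Gamma\sim\frac12\exp(\kappa\sqrt{2\delta\log L})$ as $L\to\infty$ with $\kappa^2\delta$ fixed. The supremum of $\Gamma$ over all contracts with maturity $T$ is asymptotic to $\kappa^2T/\log(\kappa^2T)$ as $\kappa^2T\to\infty$. The upper bounds also hold for random and time-dependent superlinear generators. They rest on a reverse subadditivity inequality for $g$-expectation and on a randomized construction of the prior.
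\end{abstract}

\textbf{Key words}: optimal multiple stopping, Knightian uncertainty, $g$-expectation, worst-case prior, minimax theorem

\textbf{MSC-classification}: 60G40, 60H10, 91G20

\section{Introduction}

An ambiguity-averse holder of an American option solves a ``$\sup_\tau\inf_P$'' problem. The central structural fact about this problem is that, for a time-consistent set of priors, the supremum and the infimum can be interchanged. The holder then has the value of a classical investor who believes in one worst-case prior, and the classical theory can be applied under that prior. We refer to \cite{KK}, \cite{R}, \cite{CR} for this result, to \cite{NZ} for non-dominated priors, and to \cite{BK} for conditions which replace time consistency.

A swing option carries $L$ exercise rights, and successive exercises must be separated by a refraction period $\delta$. Its classical theory can be found in \cite{CT}. Under Knightian uncertainty, the papers \cite{L1} and \cite{LSSS} concentrate on subadditive evaluations, which lead to a ``$\sup_\tau\sup_P$'' problem where the order of the two operations is irrelevant. The ambiguity-averse problem is studied by Li \cite{L2} by means of Peng's $g$-expectation \cite{P}. There, the problem is reduced to $L$ single stopping problems. The last theorem of \cite{L2} produces a worst-case prior in one situation: the $\kappa$-ignorance model of \cite{CE} with a monotone payoff of a geometric Brownian motion, under growth conditions on the value functions. This leaves open whether a worst-case prior exists in general and, if it does not, how well a single prior can approximate the robust value.

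We answer both questions for superlinear generators, that is, for multiple priors without a penalty function. Let $V$ be the sup-inf value and let $\overline V$ be the inf-sup value. Denote by $\Gamma$ the smallest constant such that $\overline V\leq\Gamma V$ for every nonnegative, continuous, square integrable reward process vanishing at the maturity $T$. Suppose that the drift of the Brownian motion ranges over a fixed compact convex set of diameter $2\kappa>0$. Then $\Gamma>1$ as soon as $L\geq2$ and $T\geq2\delta$, so there are rewards for which no worst-case prior exists. Our main result, Theorem \ref{main}, gives the size of $\Gamma$. For $T\geq L\delta$, it lies between $\frac3{10}\gamma$ and $11\gamma$, where $\gamma$ is an explicit function of $L$ and $\kappa^2\delta$, and
\begin{displaymath}
\Gamma\sim\frac12\exp\big(\kappa\sqrt{2\delta\log L}\big)\qquad\textrm{as }L\to\infty\textrm{ with }\kappa^2\delta\textrm{ fixed}.
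\end{displaymath}
Thus the gap is unbounded however small the ambiguity is, but it is bounded uniformly in the maturity and grows more slowly than any power of $L$. When $\kappa^2\delta$ is of order $\log L$, the gap becomes a power of $L$, and it reaches the trivial bound $L$ once $\kappa^2\delta/\log L$ stays above some $\beta>1$. For a given maturity, the worst contract satisfies
\begin{displaymath}
\sup_{L,\delta}\Gamma\sim\frac{\kappa^2T}{\log(\kappa^2T)}\qquad\textrm{as }\kappa^2T\to\infty.
\end{displaymath}
Neither law depends on the dimension or on the shape of the set of drifts. The upper bounds remain true when this set is random and time-dependent.

The number $\overline V$ is also the limiting value per contract of a large portfolio of identical swing options. So $\Gamma$ measures how much the holder can gain by exercising identical contracts at different times. The underlying effect, hedging ambiguity by mixing, goes back to Raiffa \cite{Ra}. In finite market models, P{\i}nar and Camc{\i} \cite{PC} observe that such a gain can occur for American claims under transaction costs, and Giandomenico and P{\i}nar \cite{GP} prove that it does not occur for multiple exercise calls and puts on a stock without dividends. We are not aware of an earlier determination of the gap under $g$-expectation.

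The main difficulty is the upper bound. A holder who has just exercised fears different scenarios from one who is free to exercise, and one prior has to be unfavourable to both at all times. We first show that the value per right decreases with the number of rights. This replaces the $L$ coupled stopping problems by a single inequality for one increasing process, which we regard as a stream of payments. We then prove a reverse subadditivity inequality, which limits the disagreement between two priors over one refraction period. It uses the Gaussian bound for testing between two adapted drifts, known from the comparison of diffusions \cite{H} and from differential privacy \cite{DRS}, \cite{ST}, \cite{KTH}. Finally, we take the worst-case prior of a fictitious investor who, at a few random exercise times, sells most of the payments of the next refraction period. Independent thinning of a fractional strategy is a familiar device in online selection, see \cite{FSZ}. Here it is applied to the prior instead of the exercise rule, and the constant $\frac12$ comes from counting pairs of exercise times in one period.

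The paper has four further sections. Section 2 formulates the two values and reduces the problem to one stream of payments. Section 3 contains the reverse subadditivity inequality. The upper bounds are proved in Section 4. In Section 5, we construct the extremal rewards and obtain the main theorem.

\section{Optimal multiple stopping: the lower and the upper value}

Let $B$ be a $d$-dimensional standard Brownian motion on $(\Omega,\cF,P_0)$ and let $(\cF_t)_{t\in[0,T]}$ be its augmented natural filtration. For $\xi\in L^2(\cF_T)$, the conditional $g$-expectation is given by the solution of the backward stochastic differential equation (BSDE)
\begin{displaymath}
\cE_t[\xi]=\xi+\int_t^Tg(s,Z_s)ds-\int_t^TZ_s\cdot dB_s,
\end{displaymath}
and we write $\cE=\cE_0$. Stopping times are allowed to exceed $T$. For $t>T$ we set $\cF_t=\cF_T$, we keep continuous processes at their terminal values, and we let integrands vanish.

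\begin{assumption}\label{ag}
The generator $g:\Omega\times[0,T]\times\mathbb R^d\to\mathbb R$ and the constant $\kappa>0$ satisfy the following conditions:
\begin{description}
\item[(1)] $g(\cdot,z)$ is progressively measurable for each $z$, and $g$ is Lipschitz in $z$ uniformly in $(\omega,t)$;
\item[(2)] $g$ is concave and positively homogeneous in $z$;
\item[(3)] $g(t,z)+g(t,-z)\geq-2\kappa|z|$ for all $t$ and $z$.
\end{description}
\end{assumption}

Condition (3) only names a constant, since any Lipschitz constant of $g$ satisfies it. The set $\Theta_t=\{\theta:\theta\cdot z\geq g(t,z)\textrm{ for all }z\}$ is compact and convex, its diameter is at most $2\kappa$, and $g(t,z)=\min_{\theta\in\Theta_t}\theta\cdot z$. Let $\mathcal D$ be the set of progressively measurable processes $\theta$ with $\theta_t\in\Theta_t$. We call them kernels. Each kernel defines a prior by
\begin{displaymath}
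\frac{dP_\theta}{dP_0}=\exp\Big(\int_0^T\theta_t\cdot dB_t-\frac12\int_0^T|\theta_t|^2dt\Big),
\end{displaymath}
with expectation $E^\theta$, conditional expectation $E^\theta_\sigma$ and Brownian motion $B^\theta=B-\int_0^\cdot\theta_tdt$.

We use the following standard facts, see \cite{EPQ}, \cite{CE}. The operators $\cE_\sigma$ are monotone, positively homogeneous, local and time consistent. They commute with the addition of $\cF_\sigma$-measurable random variables, and $\|\sup_t|\cE_t[\xi]-\cE_t[\xi']|\|_{L^2}\leq C\|\xi-\xi'\|_{L^2}$. For every kernel $\theta$ we have $\cE_\sigma[\xi]\leq E^\theta_\sigma[\xi]$. A kernel is called \emph{optimal for $\xi$} if $\theta_t\cdot Z_t=g(t,Z_t)$, $dt\otimes dP_0$-a.e., where $Z$ is the integrand in the BSDE for $\xi$. Optimal kernels exist, and they satisfy $\cE_\sigma[\xi]=E^\theta_\sigma[\xi]$ for all stopping times $\sigma$.

\begin{assumption}\label{ax}
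The reward process $X$ is adapted, nonnegative and continuous, with $X_T=0$ and $\sup_tX_t\in L^2(P_0)$.
\end{assumption}

Fix an integer $L\geq2$ and $\delta>0$ with $(L-1)\delta\leq T$; further rights could never be used. Let $\mathcal S(L,\delta)$ be the set of vectors $\tau=(\tau_1,\dots,\tau_L)$ of finite stopping times with $\tau_{i+1}\geq\tau_i+\delta$, and put $R(\tau)=\sum_{i=1}^LX_{\tau_i}$. The lower and the upper value are
\begin{equation}
V=\sup_{\tau\in\mathcal S(L,\delta)}\cE[R(\tau)]=\sup_{\tau\in\mathcal S(L,\delta)}\inf_{\theta\in\mathcal D}E^\theta[R(\tau)],\qquad
\overline V=\inf_{\theta\in\mathcal D}\sup_{\tau\in\mathcal S(L,\delta)}E^\theta[R(\tau)].
\end{equation}
Clearly $V\leq\overline V$. A worst-case prior is a prior under which the classical value equals $V$, so it can exist only if $V=\overline V$. For a given generator, the \emph{minimax gap} $\Gamma=\Gamma(L,\delta,T)$ is the smallest constant such that $\overline V\leq\Gamma V$ for all $X$ satisfying Assumption \ref{ax}.

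The upper value can be described by portfolios of identical contracts.

\begin{lemma}\label{div}
Under Assumptions \ref{ag} and \ref{ax},
\begin{displaymath}
\overline V=\sup_{m\geq1}\ \sup_{\tau^1,\dots,\tau^m\in\mathcal S(L,\delta)}\cE\Big[\frac1m\sum_{l=1}^mR(\tau^l)\Big].
\end{displaymath}
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the closed convex hull in $L^2$ of the random variables $R(\tau)$. It is bounded, hence weakly compact. The densities $dP_\theta/dP_0$ form a convex subset of $L^2$, because a mixture of $P_\theta$ and $P_{\theta'}$ has a kernel of the form $\lambda_t\theta_t+(1-\lambda_t)\theta'_t$ with $\lambda_t\in[0,1]$. The minimax theorem \cite{S}, applied to the inner product of $L^2$, gives
\begin{displaymath}
\overline V=\inf_{\theta\in\mathcal D}\max_{\xi\in\mathcal C}E^\theta[\xi]=\max_{\xi\in\mathcal C}\cE[\xi].
\end{displaymath}
The averages in the statement are dense in $\mathcal C$, and $\cE$ is continuous on $L^2$.
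\end{proof}

The lower value is obtained from the recursion of \cite{L2}. Set $Y^{(0)}=0$ and, for $k=1,\dots,L$, let $Y^{(k)}$ be the value process of the single stopping problem under $\cE$ with reward
\begin{displaymath}
X^{(k)}_t=X_t+\cE_t[Y^{(k-1)}_{t+\delta}].
\end{displaymath}
We need the following result, which is contained in Lemma 3.4, its proof and the discussion following it, and Theorem 3.5 of \cite{L2}. It relies on the single stopping theory of \cite{CR}.

\begin{theorem}[\cite{L2}]\label{li}
Under Assumptions \ref{ag} and \ref{ax}, the processes $X^{(k)}$ and $Y^{(k)}$ are continuous, have square integrable suprema and vanish at $T$. The process $Y^{(k)}$ is the smallest $g$-supermartingale dominating $X^{(k)}$. Moreover, $Y:=Y^{(L)}$ satisfies $Y_0=V$ and solves the reflected BSDE with obstacle $X^{(L)}$. In particular,
\begin{displaymath}
Y_t=\int_t^Tg(s,Z_s)ds-\int_t^TZ_s\cdot dB_s+K_T-K_t,
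\end{displaymath}
where $Z$ is square integrable and $K$ is adapted, continuous and increasing, with $K_0=0$ and $K_T\in L^2$.
\end{theorem}

Thus $Y+K$ solves the BSDE with terminal value $K_T$, and for every stopping time $\sigma$,
\begin{equation}\label{stream}
Y_\sigma=\cE_\sigma[K_T-K_\sigma],\qquad V=\cE[K_T].
\end{equation}
The next lemma allows us to forget the processes $Y^{(k)}$ with $k<L$.

\begin{lemma}\label{star}
Under Assumptions \ref{ag} and \ref{ax}, the value per right $Y^{(k)}/k$ is nonincreasing in $k$. For every finite stopping time $\sigma$,
\begin{equation}\label{one}
X_\sigma\leq Y_\sigma-\Big(1-\frac1L\Big)\cE_\sigma[Y_{\sigma+\delta}].
\end{equation}
Furthermore, $\overline V\leq LV$.
\end{lemma}

\begin{proof}
We prove $kY^{(k+1)}\leq(k+1)Y^{(k)}$ by induction. The case $k=0$ is trivial. If $k\geq1$ and $(k-1)Y^{(k)}\leq kY^{(k-1)}$, then
\begin{displaymath}
kX^{(k+1)}_t=kX_t+(k-1)\cE_t[Y^{(k)}_{t+\delta}]+\cE_t[Y^{(k)}_{t+\delta}]\leq kX^{(k)}_t+Y^{(k)}_t\leq(k+1)Y^{(k)}_t.
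\end{displaymath}
So $\frac{k+1}kY^{(k)}$ is a $g$-supermartingale dominating $X^{(k+1)}$, and hence it dominates $Y^{(k+1)}$.

Since $Y\geq X^{(L)}$ and $Y^{(L-1)}\geq(1-\frac1L)Y$, inequality \eqref{one} holds at deterministic times. By locality it holds for stopping times with finitely many values. The general case follows by approximating $\sigma\wedge T$ from above, using the continuity of $X$ and $Y$ and the $L^2$ estimate for $\cE$.

Finally, let $\theta$ be optimal for $K_T$. Then $E^\theta[X_\sigma]\leq E^\theta[Y_\sigma+K_\sigma]=V$ for every $\sigma$, which gives $\overline V\leq LV$.
\end{proof}

\section{A reverse subadditivity inequality for $g$-expectation}

Our $g$-expectation is superadditive. In this section, we show that over a time interval of given length it also satisfies an inequality in the opposite direction. Let $\Phi$ be the standard normal distribution function. Fix $x\in\mathbb R$ and set
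\begin{equation}\label{M}
\varepsilon=\Phi(-x),\qquad M_s=\exp\big(2\kappa x\sqrt s+2\kappa^2s\big),\quad s>0.
\end{equation}

\begin{lemma}\label{rev}
Let Assumption \ref{ag} hold. Let $\sigma$ be a stopping time, $s>0$, and let $\xi,\eta\in L^2(\cF_{\sigma+s})$ be nonnegative. Then
\begin{displaymath}
\cE_\sigma[\xi+\eta]\leq\cE_\sigma[\xi]+M_s\cE_\sigma[\eta]+\varepsilon\,\cE_\sigma[\xi+\eta].
\end{displaymath}
\end{lemma}

\begin{proof}
By continuity in $L^2$, we may assume that $\xi$ and $\eta$ are bounded and that $\xi$ is bounded away from zero. Let $S_t=\cE_t[\xi+\eta]$, with integrand $Z$, and put $u=\one_{(\sigma,\sigma+s]}Z/S$. Choose kernels $\theta,\theta'$ which agree outside $(\sigma,\sigma+s]$ and satisfy $\cE_\sigma[\xi]=E^\theta_\sigma[\xi]$ and $\cE_\sigma[\eta]=E^{\theta'}_\sigma[\eta]$. This is possible since these conditional expectations involve the kernels only on $(\sigma,\sigma+s]$.

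Let $\Lambda$ be the stochastic exponential of $\int u\cdot dB^\theta$. We have $dS=(\theta\cdot Z-g(t,Z))dt+Z\cdot dB^\theta$, and the drift is nonnegative. Therefore
\begin{displaymath}
S_\sigma\Lambda_t\leq S_t,\qquad \sigma\leq t\leq\sigma+s.
\end{displaymath}
In particular, $\Lambda$ is a bounded $P_\theta$-martingale, and $dQ=\Lambda_TdP_\theta$ defines a probability measure under which $B$ has drift $\theta+u$. In the same way, $\theta'$ gives a probability measure $Q'$ under which $B$ has drift $\theta'+u$. With $\phi=\eta/(\xi+\eta)\in[0,1]$, the last display and its analogue for $\theta'$ imply
\begin{equation}\label{tilt}
S_\sigma E^Q_\sigma[1-\phi]\leq E^\theta_\sigma[\xi]=\cE_\sigma[\xi],\qquad S_\sigma E^{Q'}_\sigma[\phi]\leq E^{\theta'}_\sigma[\eta]=\cE_\sigma[\eta].
\end{equation}

The two drifts differ by $\theta-\theta'$. Hence $\ell=dQ/dQ'$ is the terminal value of the stochastic exponential of a continuous $Q'$-martingale which vanishes up to $\sigma$ and has quadratic variation at most $v=4\kappa^2s$. By the Dambis--Dubins--Schwarz theorem, $\ell=\exp(W_\varrho-\varrho/2)$. Here $W$ is a Brownian motion in a filtration whose initial $\sigma$-field contains $\cF_\sigma$, and $\varrho\leq v$ is a stopping time of that filtration. The process $(\exp(W_t-t/2)-M_s)^+$ is a submartingale, and $\log M_s=x\sqrt v+v/2$. Thus
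\begin{displaymath}
E^{Q'}_\sigma[(\ell-M_s)^+]\leq E^{Q'}\big[e^{W_v-v/2}\one_{\{W_v-v/2>\log M_s\}}\big]=\Phi(-x)=\varepsilon.
\end{displaymath}
It follows that $E^Q_\sigma[\phi]=E^{Q'}_\sigma[\ell\phi]\leq M_sE^{Q'}_\sigma[\phi]+\varepsilon$. We conclude by writing $S_\sigma=S_\sigma E^Q_\sigma[1-\phi]+S_\sigma E^Q_\sigma[\phi]$ and applying \eqref{tilt}.
\end{proof}

\begin{remark}
The last paragraph of the proof is the known Gaussian testing bound mentioned in the introduction. Applied directly to the priors, it only controls bounded payoffs. Weighting both priors by $S$ removes this restriction, and it costs nothing because both drifts are shifted by the same process $u$.
\end{remark}

\begin{corollary}\label{transfer}
Let Assumption \ref{ag} hold, let $\zeta\in L^2(\cF_T)$ be nonnegative and let $\theta$ be optimal for $\zeta$. Let $\sigma\leq\rho\leq\sigma+s$ be stopping times. If $H$ is $\cF_\rho$-measurable and $0\leq H\leq\cE_\rho[\zeta]$, then
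\begin{displaymath}
E^\theta[H]\leq M_sE^\theta\big[\cE_\sigma[H]\big]+\varepsilon\,\cE[\zeta].
\end{displaymath}
\end{corollary}

\begin{proof}
Put $\xi=\cE_\rho[\zeta]-H$. Then $\cE_\sigma[\xi+H]=\cE_\sigma[\zeta]$ and $\cE_\sigma[\xi]\leq E^\theta_\sigma[\xi]=\cE_\sigma[\zeta]-E^\theta_\sigma[H]$. Lemma \ref{rev} yields $E^\theta_\sigma[H]\leq M_s\cE_\sigma[H]+\varepsilon\cE_\sigma[\zeta]$. Now take the expectation under $P_\theta$.
\end{proof}

\section{The minimax gap: upper bounds}

By \eqref{stream}, the contract has the same value as the stream of payments $dK$. Consider an investor who owns this stream and watches a portfolio of contracts being exercised. At each exercise, with a small probability, she sells the fraction $1-\alpha$ of her payments during the next refraction period, at her indifference price. These sales do not change her value, but they change her worst-case prior. We will show that this prior is, on average, unfavourable to the portfolio. The retained fraction $\alpha$ keeps the prior from giving too much weight to very large and very unlikely payments.

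\begin{proposition}\label{key}
Let Assumptions \ref{ag} and \ref{ax} hold. Let $q,\alpha\in(0,1)$, $b=q/\alpha$, $x\in\mathbb R$, and let $\varepsilon,M_s$ be given by \eqref{M}. Then
\begin{equation}\label{k1}
\overline V\leq\Big(\max\Big\{\frac1q,\ \frac{\alpha M_\delta}{1-q}+\frac{qM_\delta}{(1-q)^2}\Big\}+1+\varepsilon L+\frac{\varepsilon Lbe^b}{1-q}\Big)V.
\end{equation}
Moreover, for every $h\in(0,\delta)$,
\begin{equation}\label{k2}
\overline V\leq\Big(1+\frac{qM_h}{1-q}\Big)\Big(\max\Big\{\frac1q,\ \frac{\alpha M_\delta}{1-q}+\frac{q(M_{\delta-h}+M_\delta/4)}{(1-q)^2}\Big\}+1+\varepsilon L+\frac{3\varepsilon Lbe^b}{1-q}\Big)V.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\tau^1,\dots,\tau^m\in\mathcal S(L,\delta)$ and arrange their $N=mL$ components in increasing order, with multiplicity. This gives stopping times $\sigma_1\leq\dots\leq\sigma_N$. Put $\sigma_0=0$ and $\sigma_j=\infty$ for $j>N$. Any interval $[t,t+\delta)$ contains at most $m$ of the times $\sigma_1,\dots,\sigma_N$. Hence
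\begin{equation}\label{sep}
\sigma_{j+m}\geq\sigma_j+\delta,\qquad 1\leq j\leq N,
\end{equation}
and each time belongs to at most $m$ of the windows $I_j=(\sigma_j,\sigma_j+\delta]$. By Lemma \ref{div}, it suffices to bound $\cE[\frac1m\sum_jX_{\sigma_j}]$. We fix $h\in[0,\delta)$. The case $h=0$ will give \eqref{k1}.

\medskip
\emph{Step 1: a family of priors.} Let $c=(c_1,\dots,c_N)\in\{0,1\}^N$, where $c_j=1$ indicates a sale at $\sigma_j$. Define the retained shares
\begin{displaymath}
\pi^j_r=\prod_{i\leq j}\alpha^{c_i\one_{I_i}(r)},\quad 0\leq j\leq N,\qquad\pi=\pi^N,
\end{displaymath}
and, for $1\leq j\leq N$,
\begin{displaymath}
F_j=\int_{I_j}\pi^{j-1}_rdK_r,\qquad\Psi_j=\cE_{\sigma_j}[F_j+Y_{\sigma_j+\delta}],\qquad G_j=\Psi_j-\cE_{\sigma_j}[\alpha F_j+Y_{\sigma_j+\delta}]\geq0.
\end{displaymath}
These three random variables depend on $c$ only through $c_{<j}=(c_1,\dots,c_{j-1})$. The total income after $j$ decisions is
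\begin{displaymath}
\zeta_j=\int_0^T\pi^j_rdK_r+\sum_{i\leq j}c_iG_i\geq0,
\end{displaymath}
and we write $\zeta^c=\zeta_N$. Note that $\zeta_0=K_T$ and $\zeta_j=\zeta_{j-1}+c_j(G_j-(1-\alpha)F_j)$.

Since $\pi^{j-1}=1$ after $\sigma_j+\delta$, Equation \eqref{stream} gives
\begin{equation}\label{cond}
\cE_{\sigma_j+\delta}[\zeta_{j-1}]=C_j+F_j+Y_{\sigma_j+\delta},\qquad C_j:=\int_0^{\sigma_j}\pi^{j-1}_rdK_r+\sum_{i<j}c_iG_i,
\end{equation}
where $C_j$ is nonnegative and $\cF_{\sigma_j}$-measurable. By the definition of $G_j$, we get $\cE_{\sigma_j}[\zeta_j]=\cE_{\sigma_j}[\zeta_{j-1}]=C_j+\Psi_j$. Time consistency now implies that
\begin{equation}\label{agree}
\cE_\cdot[\zeta^c]=\cE_\cdot[\zeta_j]\quad\textrm{on }[0,\sigma_{j+1}],\qquad 0\leq j\leq N.
\end{equation}
In particular,
\begin{equation}\label{psi}
\cE[\zeta^c]=V,\qquad 0\leq\Psi_j\leq\cE_{\sigma_j}[\zeta^c].
\end{equation}
For every $j$ and $(c_1,\dots,c_j)$, choose a kernel which is optimal for $\zeta_j$, and let $\theta^c$ be equal to this kernel on $(\sigma_j,\sigma_{j+1}]$. By \eqref{agree}, the integrands of $\zeta^c$ and $\zeta_j$ agree on this interval, so $\theta^c$ is optimal for $\zeta^c$. Write $E^c=E^{\theta^c}$. By construction, the restriction of $P_{\theta^c}$ to $\cF_{\sigma_j}$ depends only on $c_{<j}$.

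\medskip
\emph{Step 2: averaging over the sales.} Let the $c_j$ be independent, each equal to $1$ with probability $p=q/m$. For a random variable $H$ which may depend on $c$, denote by $\bE[H]$ the average of $E^c[H]$ over $c$. Then
\begin{displaymath}
\cE\Big[\frac1m\sum_jX_{\sigma_j}\Big]\leq\Sigma:=\frac1m\sum_j\bE[X_{\sigma_j}].
\end{displaymath}
Since $E^c[\zeta^c]=V$ for every $c$, we have
\begin{equation}\label{budget}
V=V_1+V_2,\qquad V_1:=\sum_j\bE[c_jG_j],\qquad V_2:=\bE\Big[\int_0^T\pi_rdK_r\Big].
\end{equation}
Let $O_j$ be the set of $c$ such that $c_l=0$ whenever $j\leq l<j+m$ and $l\leq N$. Its probability is at least $(1-p)^m\geq1-q$. By \eqref{sep}, we have $\pi=\pi^{j-1}$ on $I_j$ whenever $c\in O_j$.

Suppose that $H\geq0$ is square integrable and depends on $c$ only through $c_{<j}$. If $H$ is also $\cF_{\sigma_j}$-measurable, then $E^c[H]$ is a function of $c_{<j}$, and therefore
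\begin{equation}\label{ind}
\bE[c_jH]=p\,\bE[H],\qquad\bE[H]\leq\frac{\bE[\one_{O_j}H]}{1-q}.
\end{equation}
Without this measurability, we apply \eqref{ind} to $\cE_{\sigma_j}[H]\leq E^c_{\sigma_j}[H]$ and obtain
\begin{equation}\label{quiet}
\bE\big[\cE_{\sigma_j}[H]\big]\leq\frac{\bE[\one_{O_j}H]}{1-q}.
\end{equation}

We also need to control the effect of a sale. Suppose that $H\geq0$ depends on $c$ only through $c_{<i}$ and is $\cF_\rho$-measurable, where $\sigma_i\leq\rho\leq\sigma_i+s$. Suppose further that
\begin{equation}\label{dom}
\alpha^{n(c)}H\leq\cE_\rho[\zeta^c]\quad\textrm{for all }c,\qquad n(c)=\sum_{l\in J}c_l,
\end{equation}
for some deterministic set $J$ of at most $m$ indices which contains $i$. We claim that
\begin{equation}\label{sale}
\bE[c_iH]\leq\frac{pM_s}{1-q}\bE[\one_{O_i}H]+\frac{\varepsilon be^b}{m}V.
\end{equation}
Indeed, Corollary \ref{transfer} applied to $\alpha^{n(c)}H$ gives
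\begin{displaymath}
E^c[H]\leq M_sE^c\big[\cE_{\sigma_i}[H]\big]+\varepsilon\alpha^{-n(c)}V.
\end{displaymath}
Multiply by $c_i$ and average over $c$. The first term is handled by \eqref{ind} and \eqref{quiet}. For the second, the average of $c_i\alpha^{-n(c)}$ is at most $\frac p\alpha(1+\frac p\alpha)^m\leq be^b/m$. This proves \eqref{sale}.

\medskip
\emph{Step 3: decomposition of the reward.} Put $U_j=Y_{\sigma_j}-\Psi_j$. It is nonnegative by \eqref{stream}, because $F_j\leq K_{\sigma_j+\delta}-K_{\sigma_j}$. We have
\begin{displaymath}
Y_{\sigma_j}-\cE_{\sigma_j}[Y_{\sigma_j+\delta}]=U_j+G_j+\big(\cE_{\sigma_j}[\alpha F_j+Y_{\sigma_j+\delta}]-\cE_{\sigma_j}[Y_{\sigma_j+\delta}]\big).
\end{displaymath}
By Lemma \ref{rev}, the last bracket is at most $\alpha M_\delta\cE_{\sigma_j}[F_j]+\varepsilon\Psi_j$. Together with \eqref{one} and $\cE_{\sigma_j}[Y_{\sigma_j+\delta}]\leq\Psi_j$, this yields
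\begin{equation}\label{dec}
X_{\sigma_j}\leq U_j+G_j+\alpha M_\delta\cE_{\sigma_j}[F_j]+\Big(\varepsilon+\frac1L\Big)\Psi_j.
\end{equation}
From \eqref{ind}, \eqref{quiet} and \eqref{psi}, respectively, we obtain
\begin{gather*}
\frac1m\sum_j\bE[G_j]=\frac{V_1}q,\\
\frac1m\sum_j\bE\big[\cE_{\sigma_j}[F_j]\big]\leq\frac1{(1-q)m}\sum_j\bE\Big[\int_{I_j}\pi_rdK_r\Big]\leq\frac{V_2}{1-q},\qquad
\frac1m\sum_j\bE[\Psi_j]\leq LV.
\end{gather*}
Let $A_j$ be the event that $c_i=1$ and $\sigma_j<\sigma_i+h$ for some $i<j$. It belongs to $\cF_{\sigma_j}$, depends only on $c_{<j}$, and is empty if $h=0$. All terms in \eqref{dec} are nonnegative, so
\begin{equation}\label{far}
\Sigma_0:=\frac1m\sum_j\bE[X_{\sigma_j}\one_{A_j^c}]\leq\frac1m\sum_j\bE[U_j\one_{A_j^c}]+\frac{V_1}q+\frac{\alpha M_\delta}{1-q}V_2+(1+\varepsilon L)V.
\end{equation}

\medskip
\emph{Step 4: the terms $U_j$.} Let $c\in O_j$. Then $\zeta_{(j+m-1)\wedge N}=\zeta_{j-1}$, so \eqref{sep} and \eqref{agree} show that $\cE_\cdot[\zeta^c]=\cE_\cdot[\zeta_{j-1}]$ up to time $\sigma_j+\delta$. As $\cE_\cdot[\zeta^c]$ is a $P_{\theta^c}$-martingale, \eqref{cond} gives $\Psi_j=E^c_{\sigma_j}[F_j+Y_{\sigma_j+\delta}]$. On the other hand, $Y_{\sigma_j}\leq E^c_{\sigma_j}[K_{\sigma_j+\delta}-K_{\sigma_j}+Y_{\sigma_j+\delta}]$ by \eqref{stream}. Hence
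\begin{displaymath}
U_j\leq E^c_{\sigma_j}\Big[\int_{I_j}\one_{\{\pi^{j-1}_r<1\}}dK_r\Big],\qquad c\in O_j.
\end{displaymath}
Applying the second part of \eqref{ind} to $U_j\one_{A_j^c}$, we find
\begin{equation}\label{U1}
\frac1m\sum_j\bE[U_j\one_{A_j^c}]\leq\frac1{1-q}\bE\Big[\int_0^T\frac1m\sum_j\one_{A_j^c}\one_{I_j}(r)\one_{\{\pi^{j-1}_r<1\}}\,dK_r\Big].
\end{equation}
Fix $r$ and suppose that the index $j$ contributes to the inner sum. Let $i$ be the smallest index with $c_i=1$ and $r\in I_i$. Then $i<j$, $\pi^{i-1}_r=1$ and $\sigma_i+h\leq\sigma_j<r$. The integrand in \eqref{U1} is therefore at most
\begin{displaymath}
\sum_ic_i\one_{I_i}(r)\one_{\{\pi^{i-1}_r=1\}}w_i(r),\qquad w_i(r):=\frac1m\#\{j\geq1:\sigma_i+h\leq\sigma_j<r\}.
\end{displaymath}
The process $w_i$ is adapted, does not depend on $c$, and is at most $1$ on $I_i$. Split $I_i$ into $I_i'=(\sigma_i,\sigma_i+\delta-h]$ and $I_i''=(\sigma_i+\delta-h,\sigma_i+\delta]$, and set
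\begin{displaymath}
H_i'=\int_{I_i'}\one_{\{\pi^{i-1}_r=1\}}dK_r,\qquad H_i''=\int_{I_i''}\one_{\{\pi^{i-1}_r=1\}}w_i(r)dK_r.
\end{displaymath}
The right side of \eqref{U1} is at most $(1-q)^{-1}\sum_i\bE[c_i(H_i'+H_i'')]$.

Take $J=\{l\leq N:i\leq l<i+m\}$. If $r\in I_i$ and $\pi^{i-1}_r=1$, then $\pi_r\geq\alpha^{n(c)}$ by \eqref{sep}. Thus $\alpha^{n(c)}H_i'$ and $\alpha^{n(c)}H_i''$ are bounded by $\zeta^c$. They are measurable at the times $\rho=\sigma_i+\delta-h$ and $\rho=\sigma_i+\delta$, respectively. So \eqref{dom} holds, and \eqref{sale} applies with $s=\delta-h$ and $s=\delta$.

For $c\in O_i$, we have $\one_{\{\pi^{i-1}_r=1\}}\leq\pi_r$ on $I_i$. Consequently,
\begin{displaymath}
\sum_i\bE[\one_{O_i}H_i']\leq mV_2,\qquad\sum_i\bE[\one_{O_i}H_i'']\leq\bE\Big[\int_0^T\pi_r\sum_i\one_{I_i''}(r)w_i(r)\,dK_r\Big].
\end{displaymath}
To estimate the last sum, let $k$ be the number of indices $i$ with $r\in I_i''$, that is, with $\sigma_i\in[r-\delta,r-\delta+h)$. For these $i$, all times counted by $w_i(r)$ lie in $[r-\delta+h,r)$. This interval contains at most $m-k$ of the $\sigma_j$. Hence
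\begin{displaymath}
\sum_i\one_{I_i''}(r)w_i(r)\leq\frac{k(m-k)}m\leq\frac m4.
\end{displaymath}
Summing \eqref{sale} over the $mL$ indices $i$, we arrive at
\begin{align}
\sum_i\bE[c_iH_i']&\leq\frac{qM_{\delta-h}}{1-q}V_2+\varepsilon Lbe^bV,\label{H1}\\
\sum_i\bE[c_iH_i'']&\leq\frac{qM_\delta}{4(1-q)}V_2+\varepsilon Lbe^bV.\label{H2}
\end{align}
If $h=0$, then $\Sigma=\Sigma_0$ and $H_i''=0$. In this case \eqref{far}, \eqref{H1} and $V_1+V_2=V$ prove \eqref{k1}. If $h>0$, the same argument with \eqref{H2} added gives
\begin{equation}\label{far2}
\Sigma_0\leq\Big(\max\Big\{\frac1q,\ \frac{\alpha M_\delta}{1-q}+\frac{q(M_{\delta-h}+M_\delta/4)}{(1-q)^2}\Big\}+1+\varepsilon L+\frac{2\varepsilon Lbe^b}{1-q}\Big)V.
\end{equation}

\medskip
\emph{Step 5: exercises shortly after a sale.} Let $h>0$. For $i<j$, define
\begin{displaymath}
A_{ij}=\{\sigma_j<\sigma_i+h\}\cap\{\sigma_j\geq\sigma_l+h\textrm{ for all }l<i\textrm{ with }c_l=1\},\qquad H_{ij}=X_{\sigma_j}\one_{A_{ij}}.
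\end{displaymath}
Then $\one_{A_j}=\sum_{i<j}c_i\one_{A_{ij}}$, and by \eqref{sep} only the indices $i$ in $J=\{l\geq1:j-m<l<j\}$ contribute. The random variable $H_{ij}$ depends only on $c_{<i}$ and is $\cF_\rho$-measurable for $\rho=\sigma_j\wedge(\sigma_i+h)$. For $r>\sigma_j$, we have $\pi^{j-1}_r\geq\alpha^{n(c)}$ with this choice of $J$, since the windows $I_l$ with $l\leq j-m$ end by time $\sigma_j$. It follows from \eqref{stream} and \eqref{psi} that
\begin{displaymath}
\alpha^{n(c)}X_{\sigma_j}\leq\alpha^{n(c)}Y_{\sigma_j}\leq\Psi_j\leq\cE_{\sigma_j}[\zeta^c].
\end{displaymath}
As $\rho=\sigma_j$ on $A_{ij}$, condition \eqref{dom} holds for $H_{ij}$, and \eqref{sale} applies with $s=h$.

If $i\in J$ and $c\in O_i$, then $c_i=\dots=c_{j-1}=0$, so that $A_{ij}\subset A_j^c$. Summing \eqref{sale} over $i\in J$ and then over $j$, we obtain
\begin{displaymath}
\Sigma-\Sigma_0=\frac1m\sum_j\sum_{i<j}\bE[c_iH_{ij}]\leq\frac{qM_h}{1-q}\Sigma_0+\varepsilon Lbe^bV.
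\end{displaymath}
Combining this with \eqref{far2} proves \eqref{k2}.
\end{proof}

\medskip
It remains to choose the parameters. From now on, write
\begin{displaymath}
\mu=\kappa\sqrt\delta,\qquad p_+(a)=\Phi(\mu-a),\qquad p_-(a)=\Phi(-\mu-a),\quad a\in\mathbb R.
\end{displaymath}
The density of $N(\mu,1)$ with respect to $N(-\mu,1)$ at the point $y$ is $e^{2\mu y}$. Integrating over $y>a$ gives
\begin{equation}\label{ratio}
p_+(a)\geq e^{2a\mu}p_-(a).
\end{equation}
Let $a^*$ be the unique solution of $p_+(a^*)p_-(a^*)=L^{-2}$, and define
\begin{equation}\label{gamma}
\gamma=\gamma(L,\mu)=Lp_+(a^*)=\sqrt{p_+(a^*)/p_-(a^*)}\in(1,L).
\end{equation}

\begin{theorem}\label{upper}
Under Assumption \ref{ag}, the minimax gap satisfies the following bounds for every maturity $T$:
\begin{description}
\item[(1)] $\Gamma\leq\min\{L,11\gamma(L,\mu)\}$;
\item[(2)] if $\mu^2\leq\log L$, then $\Gamma\leq11\exp\big(\mu\sqrt{2\log L-\mu^2}\big)$;
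\item[(3)] $\Gamma\leq\big(\frac12+o(1)\big)\exp\big(\mu\sqrt{2\log L}\big)$ as $L\to\infty$ with $\mu$ fixed, where the term $o(1)$ depends only on $L$ and $\mu$.
\end{description}
\end{theorem}

\begin{proof}
The bound $\Gamma\leq L$ is in Lemma \ref{star}. For the other bounds, we take $x=a-\mu$ in \eqref{M}, so that $\varepsilon=p_+(a)$ and $M_\delta=e^{2a\mu}$.

Suppose that a number $y\geq1$ satisfies $M_\delta\leq y^2$ and $\varepsilon L\leq y$. Then \eqref{k1} with $q=\alpha=1/(2y)$ gives
\begin{displaymath}
\Gamma\leq3y+1+y+2ey\leq11y.
\end{displaymath}
For (1), choose $a=a^*$ and $y=\gamma$, and use \eqref{ratio}. For (2), choose $a=\sqrt{2\log L-\mu^2}\geq\mu$ and $y=e^{a\mu}$. In this case $\varepsilon\leq e^{-(a-\mu)^2/2}=y/L$.

For (3), choose $a=\sqrt{2\log L}$ and $y=e^{a\mu}$. Then $M_\delta=y^2$ and, for large $L$,
\begin{displaymath}
\varepsilon L\leq\frac{Le^{-(a-\mu)^2/2}}{a-\mu}\leq\frac y{a-\mu}=o(y).
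\end{displaymath}
Fix $b\geq1$ and apply \eqref{k2} with $q=2/y$, $\alpha=q/b$ and $h=\delta/9$. We have $M_h=O(y^{2/3})$ and $M_{\delta-h}=o(y^2)$. Hence the first factor in \eqref{k2} tends to $1$, and the second is $(\frac12+\frac2b+o(1))y$. Both depend only on $L$, $\mu$ and $b$. Since $b$ can be taken arbitrarily large, (3) follows.
\end{proof}

\section{The minimax gap: lower bounds and asymptotics}

We now show that Theorem \ref{upper} is sharp for every nonlinear superlinear generator which depends only on $z$.

\begin{assumption}\label{ah}
The generator is $g(z)=\min_{\theta\in\Theta}\theta\cdot z$, where $\Theta\subset\mathbb R^d$ is a deterministic compact convex set of diameter exactly $2\kappa>0$.
\end{assumption}

This implies Assumption \ref{ag} with the same $\kappa$. The $\kappa$-ignorance generator $g(z)=-\kappa|z|$ is the case of a ball.

The extremal reward consists of rounds of length $\delta$. Each round begins with a sure payment. Then an ambiguous event may occur, which triggers a final payment and ends the game. A holder who takes the sure payment is still in her refraction period when the final payment is offered.

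To be precise, choose $\theta^\pm\in\Theta$ with $\theta^+-\theta^-=2\kappa\mathbf v$ and $|\mathbf v|=1$. Fix $a\in\mathbb R$, $\eta\in(0,\delta/4)$ and an integer $n_0\leq L$ with $n_0\delta\leq T$. Put $t_n=n\delta$, $\delta'=\delta-4\eta$ and, for $0\leq n<n_0$,
\begin{displaymath}
\Delta_n=\frac1{\sqrt{\delta'}}\,\mathbf v\cdot\Big(B_{t_{n+1}-2\eta}-B_{t_n+2\eta}-\frac{\theta^++\theta^-}2\delta'\Big).
\end{displaymath}
Let $\nu$ be the first $n<n_0$ with $\Delta_n>a$, and set $\nu=\infty$ if there is none. If the kernel equals $\theta^\pm$ on $(t_n+2\eta,t_{n+1}-2\eta]$, the conditional probability of $\{\Delta_n>a\}$ given $\cF_{t_n+2\eta}$ is
\begin{displaymath}
p_\pm=\Phi(\pm\kappa\sqrt{\delta'}-a),
\end{displaymath}
and $p_\pm\to p_\pm(a)$ as $\eta\to0$. Let $\psi(t)=(1-|t/\eta-1|)^+$, which vanishes outside $(0,2\eta)$ and equals $1$ at $\eta$. Given nonnegative numbers $u_n,w_n$, define
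\begin{equation}\label{X}
X_t=\sum_{n=0}^{n_0-1}\Big(u_n\one_{\{\nu\geq n\}}\psi(t-t_n)+w_n\one_{\{\nu=n\}}\psi(t-t_{n+1}+2\eta)\Big).
\end{equation}
This process is bounded and satisfies Assumption \ref{ax}.

\begin{lemma}\label{super}
Let Assumption \ref{ah} hold and let $X$ be given by \eqref{X}. If $y_0,\dots,y_{n_0}\geq0$ satisfy
\begin{equation}\label{rec}
y_n\geq\max\{u_n+(1-p_+)y_{n+1},\ p_-w_n+(1-p_-)y_{n+1}\},\qquad0\leq n<n_0,
\end{equation}
then $V\leq y_0$.
\end{lemma}

\begin{proof}
Fix $\tau\in\mathcal S(L,\delta)$, and let $D_n\in\cF_{t_n+2\eta}$ be the event that some $\tau_i$ lies in $[t_n,t_n+2\eta]$. On the interval $(t_n+2\eta,t_{n+1}-2\eta]$, let $\theta$ be equal to $\theta^+$ on $D_n$ and to $\theta^-$ on $D_n^c$. Let $\theta=\theta^-$ at all other times. At most one right is exercised in $[t_n,t_{n+1})$, so the reward $R_n$ collected in this interval satisfies
\begin{displaymath}
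R_n\leq u_n\one_{D_n}\one_{\{\nu\geq n\}}+w_n\one_{D_n^c}\one_{\{\nu=n\}}.
\end{displaymath}
By \eqref{rec}, we get $E^\theta_{t_n+2\eta}[R_n+y_{n+1}\one_{\{\nu\geq n+1\}}]\leq y_n\one_{\{\nu\geq n\}}$. Taking expectations and summing over $n$ gives $\cE[R(\tau)]\leq E^\theta[R(\tau)]\leq y_0$.
\end{proof}

\medskip
To bound $\overline V$ from below, we use the two deterministic strategies $\tau'=(t_n+\eta)_{0\leq n<L}$ and $\tau''=(t_{n+1}-\eta)_{0\leq n<L}$. They earn
\begin{equation}\label{two}
R(\tau')=\sum_{n\leq\nu,\ n<n_0}u_n,\qquad R(\tau'')=w_\nu\one_{\{\nu<\infty\}}.
\end{equation}
If a convex combination of the rewards of two strategies is surely at least some constant, then $\overline V$ is at least this constant. Two rounds already rule out a worst-case prior.

\begin{proposition}\label{rigid}
Let $g=g(z)$ be a deterministic superlinear generator, and let $L\geq2$ and $T\geq2\delta$. Then $V=\overline V$ for all rewards satisfying Assumption \ref{ax} if and only if $g$ is linear.
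\end{proposition}

\begin{proof}
If $g$ is linear, there is only one prior. Otherwise Assumption \ref{ah} holds for some $\kappa>0$. Take $n_0=2$, $(u_0,u_1)=(p_++p_-,1)$ and $(w_0,w_1)=(2,0)$. Lemma \ref{super} with $(y_0,y_1,y_2)=(1+p_-,1,0)$ gives $V\leq1+p_-$. The strategy $\tau'$ earns $u_0+\one_{\{\nu\geq1\}}$. A strategy which first exercises at $t_1-\eta$ if $\nu=0$, and at $t_1+\eta$ otherwise, earns $1+\one_{\{\nu=0\}}$. The average of these two rewards is constant, and so $\overline V\geq1+\frac12(p_++p_-)>V$.
\end{proof}

\begin{proposition}\label{lower}
Let Assumption \ref{ah} hold and let $T\geq L\delta$. For every $a\in\mathbb R$ and $\lambda\in(0,1)$,
\begin{align}
\Gamma&\geq\frac12\Big(1-\big(1-\sqrt{p_+(a)p_-(a)}\big)^L\Big)\sqrt{\frac{p_+(a)}{p_-(a)}},\label{l1}\\
\Gamma&\geq\frac{(1-\lambda)L}{1/p_+(a)+L^2p_-(a)/\lambda}.\label{l2}
\end{align}
\end{proposition}

\begin{proof}
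Take $n_0=L$. It suffices to prove both bounds with $p_\pm$ in place of $p_\pm(a)$, and then to let $\eta\to0$.

Put $r=\sqrt{p_+p_-}$ and $k=\sqrt{p_-/p_+}$, so that $kp_+=r\leq k$ and $kr=p_-$. Choose
\begin{displaymath}
u_n=r(1-r)^n,\qquad w_n=(1-r)^{n+1},\qquad y_n=k(1-r)^n.
\end{displaymath}
Condition \eqref{rec} holds, because
\begin{displaymath}
r+(1-p_+)k(1-r)=r+(k-r)(1-r)\leq k,\qquad(1-r)\big(p_-+(1-p_-)k\big)\leq k(1-r^2)\leq k.
\end{displaymath}
Hence $V\leq k$. By \eqref{two}, the sum $R(\tau')+R(\tau'')$ equals $1$ if $\nu<\infty$, and $1-(1-r)^L$ otherwise. Therefore $\overline V\geq\frac12(1-(1-r)^L)$, which proves \eqref{l1}.

For \eqref{l2}, choose $u_n=1$, $w_n=L/\lambda$ and $y_n=1/p_++(L-n)Lp_-/\lambda$. Then $p_+y_{n+1}\geq1$ and $y_n=p_-w_n+y_{n+1}$, so \eqref{rec} holds. Moreover, $(1-\lambda)R(\tau')+\lambda R(\tau'')\geq(1-\lambda)L$ in all cases.
\end{proof}

\medskip
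We can now state the main result. Recall that $\gamma$ is defined by \eqref{gamma}.

\begin{theorem}\label{main}
Let Assumption \ref{ah} hold. In (1)--(3), suppose that $T\geq L\delta$.
\begin{description}
\item[(1)] For all $L\geq2$ and $\delta>0$,
\begin{displaymath}
\frac3{10}\,\gamma(L,\kappa\sqrt\delta)\leq\Gamma(L,\delta,T)\leq11\,\gamma(L,\kappa\sqrt\delta).
\end{displaymath}
\item[(2)] As $L\to\infty$ with $\kappa^2\delta$ fixed, uniformly in $T$,
\begin{displaymath}
\Gamma(L,\delta,T)\sim\frac12\exp\big(\kappa\sqrt{2\delta\log L}\big).
\end{displaymath}
\item[(3)] Let $L\to\infty$. If $\kappa^2\delta/\log L\to\beta\in(0,1]$, then $\Gamma=L^{\sqrt{\beta(2-\beta)}+o(1)}$. If $\liminf\kappa^2\delta/\log L>1$, then $\Gamma\sim L$.
\item[(4)] As $\kappa^2T\to\infty$,
\begin{displaymath}
\sup\big\{\Gamma(L,\delta,T):L\geq2,\ \delta>0,\ (L-1)\delta\leq T\big\}\sim\frac{\kappa^2T}{\log(\kappa^2T)}.
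\end{displaymath}
\end{description}
\end{theorem}

\begin{proof}
(1) The upper bound is Theorem \ref{upper} (1). Inequality \eqref{l1} with $a=a^*$ gives $\Gamma\geq\frac12(1-e^{-1})\gamma\geq\frac3{10}\gamma$.

(2) The upper bound is Theorem \ref{upper} (3). For the lower bound, choose $a=\sqrt{2\log L-2\log\log L}$. The Gaussian tail asymptotics give
\begin{displaymath}
L\sqrt{p_+(a)p_-(a)}\sim\frac{Le^{-(a^2+\mu^2)/2}}{a\sqrt{2\pi}}=\frac{e^{-\mu^2/2}\log L}{a\sqrt{2\pi}}\to\infty.
\end{displaymath}
By \eqref{l1} and \eqref{ratio}, we get $\Gamma\geq(\frac12-o(1))e^{a\mu}$. It remains to note that $a-\sqrt{2\log L}\to0$.

(3) Let $\mu^2/\log L\to\beta\in(0,1]$. For fixed $s>0$ and $a=s\sqrt{\log L}$,
\begin{displaymath}
-\frac{\log(p_+(a)p_-(a))}{\log L}\to\frac12\big((s-\sqrt\beta)^+\big)^2+\frac12(s+\sqrt\beta)^2.
\end{displaymath}
The limit is strictly increasing in $s$ and equals $2$ at $s=\sqrt{2-\beta}$. Hence $a^*/\sqrt{\log L}\to\sqrt{2-\beta}$, and
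\begin{displaymath}
\frac{\log\gamma}{\log L}\to1-\frac12\big(\sqrt{2-\beta}-\sqrt\beta\big)^2=\sqrt{\beta(2-\beta)}.
\end{displaymath}
The first assertion now follows from (1). Next suppose that $\mu^2\geq\beta\log L$ for some $\beta>1$, and take $a=\mu-\sqrt\mu$. Then $p_+(a)\to1$ and $p_-(a)\leq e^{-(2\mu-\sqrt\mu)^2/2}=o(L^{-2})$. By \eqref{l2}, we have $\liminf\Gamma/L\geq1-\lambda$ for every $\lambda\in(0,1)$. Since $\Gamma\leq L$, the second assertion follows.

(4) Write $v=\kappa^2T$. For $\beta>1$, take $L=\lfloor v/(\beta\log v)\rfloor$ and $\delta=T/L$. Then $\mu^2=v/L\geq\beta\log L$ for large $v$, and (3) gives $\Gamma\sim v/(\beta\log v)$. Letting $\beta\downarrow1$ proves the lower bound.

For the upper bound, fix $\beta\in(0,1)$ and consider any admissible pair $(L,\delta)$. If $L-1\leq v/(\beta\log v)$, then $\Gamma\leq1+v/(\beta\log v)$. Otherwise, for $v$ large enough,
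\begin{displaymath}
\mu^2\leq\frac v{L-1}\leq\beta\log v\leq\log L,
\end{displaymath}
so Theorem \ref{upper} (2) applies. If $L\leq v$, then
\begin{displaymath}
\mu^2(2\log L-\mu^2)\leq\mu^2(2\log v-\mu^2)\leq\beta(2-\beta)\log^2v.
\end{displaymath}
If $L>v$, then $\mu^2(2\log L-\mu^2)\leq4v(\log L)/L\leq4\log v$. In both cases $\Gamma\leq11v^{\sqrt{\beta(2-\beta)}}=o(v/\log v)$ for large $v$, uniformly in $L$ and $\delta$. Letting $\beta\uparrow1$ completes the proof.
\end{proof}

\begin{remark}
The lower bounds in (1) and (2) use only the equal mixture of $\tau'$ and $\tau''$. In view of Lemma \ref{div}, two identical contracts therefore achieve asymptotically the same worst-case gain per contract as an arbitrarily large portfolio.
\end{remark}

\begin{remark}
The rewards \eqref{X} are path-dependent and concentrated on short time intervals. Particular payoffs may have a much smaller gap, and there is none in the monotone case treated in Theorem 4.5 of \cite{L2}. We have used the positive homogeneity of $g$ throughout, so our results do not cover variational preferences with a nontrivial penalty function.
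\end{remark}

\end{document}
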